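# Optimal Learning Rates for Stochastic Gradient Processes with Continuous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic gradient process minimizes an integral of losses by following the gradient flow of one loss at a time. A Markov index process selects the loss, and the learning rate is a time change of this index process. With a prescribed learning rate, an index path of duration $N$ gives an error of order $N^{-1/2}$ at best. We determine, up to logarithms, the optimal error when the learning rate may react to the data locations seen so far, but not to the loss.

Let the loss be strongly convex and $s$-smooth in a $d$-dimensional data variable of known distribution. For Lipschitz gradients, the optimal exponent is $\min\{1,(2s+d)/(2d-2\alpha)\}$, where $\alpha<d$ is the dimension of the index path. In particular, reflected Brownian motion gives error $N^{-1}$ whenever $d\le 2s+4$. For Lipschitz Hessians and independent or pure jump data, the optimal exponent is $\min\{2,1/2+s/d\}$, while that of stochastic gradient descent is $\min\{1,1/2+s/d\}$. The barriers $N^{-2}$ and $N^{-1}$ persist when the data order and the learning rate are chosen with full knowledge of the loss. The upper bounds rest on an online cancellation, at all spatial scales, of the sampling error and of its iterated integrals.

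## 1. Introduction

In many optimization problems with continuous data, the data distribution is known and only the loss is expensive. Functional regression and physics-informed learning are examples. When the data arrive as a stream, a stochastic gradient method cannot choose its samples. It can still choose how long to learn from each of them. We ask how much this freedom is worth.

### 1.1 Problem setting and state of the art

We consider
$$\min_{\theta\in\mathbb R^K}\ \Phi(\theta):=\int_S f(\theta,y)\,\pi(\mathrm dy),\qquad S=[0,1]^d,$$
where $\pi$ is a known probability measure whose density is bounded above and below by positive constants. Let $(V_u)_{u\ge0}$ be an index process with invariant measure $\pi$.

A *clock with horizon $N$* is a possibly random non-decreasing map $\beta:[0,t_N]\to[0,N]$, where $t_N<\infty$ may also be random. It defines the *stochastic gradient process*
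$$\mathrm d\xi_t=-\nabla f(\xi_t,V_{\beta(t)})\,\mathrm dt,\qquad \xi_0=\theta_0. \tag{1}$$
The *learning rate* is the image of Lebesgue measure under $\beta$. An atom of this measure is a holding time at one data point. We call the clock *online* if its learning rate on each interval $[0,u]$ is determined by $(V_v)_{v\le u}$ and independent random numbers. An online clock uses no information about $f$ or $\xi$.

The discrete counterpart of (1) is stochastic gradient descent (SGD),
$$\theta_k=\theta_{k-1}-\tau_k\nabla f(\theta_{k-1},y_k),\qquad k=1,\dots,N. \tag{2}$$

The process (1) was introduced by Latz (2021) for finite data and by Jin, Latz, Liu and Schönlieb (2021) for continuous data. The latter prove convergence for strongly convex losses and deterministic clocks, without an explicit rate. Their experiments show that the sampling pattern affects the accuracy, which raises the question of what the best pattern and clock can achieve.

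With prescribed step sizes, the classical error is $N^{-1/2}$ (Polyak and Juditsky, 1992). Changing the Markov chain changes its constant (Hu, Doshi and Eun, 2022). Faster rates are known in three settings.

*Designed data.* Low-discrepancy orders give SGD errors of order about $N^{-1}$ (Lu, Meng and De Sa, 2022; Lu, Guo and De Sa, 2022). Cha, Lee and Yun (2023) prove lower bounds for permutations with a constant step size. Lauand and Meyn (2022) reach $N^{-2+\delta}$ in continuous time, using averaging and analytic quasi-periodic signals.

*Stored gradients.* Smoothness in the data can be exploited by interpolating or reusing gradients (Jadbabaie, Makur and Shah, 2020; Nobile, Raviola and Schaeffer, 2025; see also arXiv:2612.30759). Such methods are no longer of the form (1) or (2).

*Integration.* The optimal randomized quadrature error is $N^{-1/2-s/d}$ (Bakhvalov, 1959). Azaïs, Delyon and Portier (2018) beat $N^{-1/2}$ by reweighting a complete Markov trajectory. Dwivedi et al. (2019) and Ezeunala, Jha and Jiang (2026) thin an independent stream online by balancing Haar coefficients, and obtain integration errors near $N^{-1}$.

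### 1.2 This work

Fix $s>0$, $0<\kappa\le1/2$ and a sufficiently large $L\ge7$. We write $C^s$ for the functions on $S$ with bounded derivatives up to order $\lceil s\rceil-1$, the highest of which are Hölder continuous with exponent $s+1-\lceil s\rceil$. Vectors carry the Euclidean norm and matrices the operator norm. With $\theta_*$ the minimizer of $\Phi$, put
$$g=\nabla f(\theta_*,\cdot),\qquad A=\nabla^2f(\theta_*,\cdot).$$

**Definition 1.** The class $\mathcal F_1$ consists of the instances $(f,\theta_0)$, in any dimension $K$, for which $f,\nabla f,\nabla^2f$ are continuous and
$$\kappa I\preceq\nabla^2f\preceq LI,\qquad\|\theta_0-\theta_*\|\le1,\qquad\|g\|_{C^s}\le L.$$
The subclass $\mathcal F_2$ also requires that $\nabla^2f$ is $L$-Lipschitz in $\theta$ and that $\|A\|_{C^s}\le L$. We set
$$\mathcal E_m(N)=\inf_{\text{online clocks}}\ \sup_{\mathcal F_m}\ \big(\mathbb E\|\xi_{t_N}-\theta_*\|^2\big)^{1/2},\qquad r_\alpha=\frac{2s+d}{2(d-\alpha)}.$$

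Constants $c,C$ depend on $d,s,\kappa,L,\pi$ and the index process, but never on $N$ or $K$. We write $a\lesssim b$ for $a\le C(\log N)^Cb$ and assume that $N$ is large. The parameter $\alpha$ is defined in Assumption 1 below. It is $0$ for pure jump processes and $2$ for reflected Brownian motion.

**Theorem 2.** *Let Assumption 1 hold with $0\le\alpha<d$.*

*(a) For Lipschitz gradients,*
$$cN^{-\min\{1,r_\alpha\}}\le\mathcal E_1(N)\lesssim N^{-\min\{1,r_\alpha\}}.$$

*(b) For Lipschitz Hessians,*
$$cN^{-\min\{2,r_\alpha\}}\le\mathcal E_2(N)\lesssim N^{-\min\{2,r_0\}}.$$
*The exponents agree if $\alpha=0$, and for every $\alpha$ if $s\ge3d/2$.*

*(c) For SGD with independent samples from $\pi$ and online step sizes in $[0,1/L]$, the optimal exponent of the last iterate is $\min\{1,r_0\}$ on both classes.*

We highlight three consequences.

- The learning rate alone can improve the error from $N^{-1/2}$ to $N^{-2}$. The clocks we construct depend on neither $f$ nor $s$.
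- On $\mathcal F_2$ with $s>d/2$, the continuous-time process is polynomially faster than SGD with any data order and any step sizes in $[0,1/L]$. The midpoint rule retains this advantage.
- Given the right clock, an independent stream is as good, up to logarithms, as any sequence of $N$ points designed without knowledge of $f$.

Several ingredients have precedents. Balancing wavelet coefficients online is the idea of Dwivedi et al. (2019). Cancelling errors with filters that have vanishing moments is familiar from sigma–delta quantization (Daubechies and DeVore, 2003). Generating iterated integrals by oscillations comes from control theory (Sussmann and Liu, 1991). Our $N^{-2}$ barrier is related to Fuller's problem (Fuller, 1960) and to the order barrier for splitting with positive coefficients (Sheng, 1989; Suzuki, 1991). The main new steps are a variance estimate that survives the reweighting of a continuous path, and an online correction of the iterated integrals between all pairs of scales.

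Section 2 introduces the index processes. Sections 3 and 4 prove the upper bounds in (a) and (b), and Section 5 proves the lower bounds. Section 6 treats discrete methods and proves (c). Section 7 gives applications, and Section 8 concludes.

## 2. The index process: local mixing and multiresolution

Let $\mathcal Q_j$ be the partition of $S$ into $n_j=2^{jd}$ dyadic cubes of side $h_j=2^{-j}$. Let $E_j$ be the conditional expectation under $\pi$ given $\mathcal Q_j$. We write $\nu(\psi)=\int\psi\,\mathrm d\nu$ and $\|\cdot\|_2$ for the norm of $L^2(\pi)$. The occupation measure of a unit time interval is $O(\psi)=\int_0^1\psi(V_u)\,\mathrm du$.

**Assumption 1.** The process $V$ is a càdlàg Feller process with invariant measure $\pi$. Uniformly in $x\in S$ and $j\ge0$:

(i) $\|\mathbb P_x(V_u\in\cdot)-\pi\|_{\rm TV}\le Ce^{-cu}$.

(ii) $\mathbb E_\pi O(\psi)^2\le Ch_j^\alpha\|\psi\|_2^2$ for every bounded $\psi$ with $E_j\psi=0$.

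(iii) $\mathbb E_xO(Q)\le Ch_j^\alpha$ for every $Q\in\mathcal Q_j$.

(iv) For $h\in(0,1]$, the time interval $[0,1]$ splits into random intervals on each of which the path has diameter at most $h$. Their expected number under $\mathbb P_x$ is at most $Ch^{-\alpha}$.

Condition (i) is the geometric ergodicity used by Jin et al. (2021). The other conditions say that the process needs time about $h^\alpha$ to explore and leave a cube of side $h$. The upper bounds use only (i)–(iii), and the lower bounds use only (iv).

### 2.1 Example 1: Pure jump processes and independent samples

Let $V$ be resampled from $\pi$ at the times of a Poisson process. Then Assumption 1 holds with $\alpha=0$. Our proofs also apply, with $\alpha=0$, to a sequence of independent samples from $\pi$, one per unit of index time.

### 2.2 Example 2: Reflected Brownian motion and stable processes

Take an isotropic $\alpha$-stable process with $0<\alpha\le2$, and fold it into $S$ by mirror reflections. For $\alpha=2$, this is reflected Brownian motion. The measure $\pi$ is uniform. The semigroup has the Neumann cosine basis as eigenfunctions, with eigenvalues $\exp(-cu\mu_k^{\alpha/2})$, where $\mu_k\asymp|k|^2$ are the Neumann eigenvalues.

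The eigenfunction expansion gives (i). It also bounds the transition density by $Cu^{-d/\alpha}$ for $u\le1$. For $\alpha<d$, integrating $\min\{1,Ch_j^du^{-d/\alpha}\}$ gives (iii).

If $E_j\psi=0$, the Poincaré inequality on each cube gives $|\pi(\psi\phi)|\le Ch_j\|\psi\|_2\|\nabla\phi\|_2$. Hence the cosine coefficients of $\psi$ satisfy $\sum_{k\ne0}\psi_k^2/\mu_k\le Ch_j^2\|\psi\|_2^2$. Hölder's inequality then gives (ii):
$$\mathbb E_\pi O(\psi)^2\le C\sum_{k\neq0}\psi_k^2\mu_k^{-\alpha/2}\le Ch_j^\alpha\|\psi\|_2^2.$$

The successive times that the unfolded process needs to move a distance $h/2$ are independent and scale as $h^\alpha$. The elementary renewal bound gives (iv).

If $\alpha\ge d$, then (i)–(iii) hold with $d/2$ in place of $\alpha$, and $r_{d/2}>1$. The barriers in Section 5 need (iv) at only one fixed scale. So the optimal exponent is then $1$ on $\mathcal F_1$, and it is $2$ on $\mathcal F_2$ when $s\ge3d/2$.

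### 2.3 Multiresolution and concentration

All exponents in Theorem 2 are constant for $s\ge3d/2$. In the upper bounds we may therefore assume $s\le3d/2$.

We use multiwavelets in the sense of Alpert (1993). Let $P_j$ be the $L^2(\pi)$-orthogonal projection onto the functions that are polynomials of degree less than $2d$ on each cube of $\mathcal Q_j$. Set $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$, and let $W_j$ be the range of $\Delta_j$.

The space $W_j$ is a direct sum over the cubes of $\mathcal Q_{j-1}$, where $\mathcal Q_{-1}=\{S\}$. By equivalence of norms on polynomials, it has an orthonormal basis $(e_{j,i})_i$ with $\|e_{j,i}\|_\infty\le C\sqrt{n_j}$. Each basis function is supported in one such cube, and each cube supports at most $C$ of them.

For a signed measure $\nu$, define the function $\Delta_j\nu=\sum_i\nu(e_{j,i})e_{j,i}$, and set $P_j\nu=\sum_{i\le j}\Delta_i\nu$. Then
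$$\pi(\psi\,\Delta_j\nu)=\nu(\Delta_j\psi),\qquad|\Delta_j\nu(x)|\le Cn_j|\nu|(Q)\quad(x\in Q\in\mathcal Q_{j-1}). \tag{3}$$
The projections are uniformly bounded in the supremum norm. Taylor's theorem therefore gives, also for vector- and matrix-valued $\psi$,
$$\|\Delta_j\psi\|_\infty+\|\psi-P_j\psi\|_\infty\le Ch_j^s\|\psi\|_{C^s}. \tag{4}$$

Throughout, $\ell=\lceil\log^2N\rceil$. An event is *overwhelming* if its complement has probability $O(N^{-p})$ for every $p$, uniformly over the instances.

We use the Bernstein inequality of Pinelis (1994, Theorem 3.3). Let $X_l$ be martingale differences in a Euclidean space such that, almost surely,
$$\sum_l\mathbb E\big[\|X_l\|^m\mid\text{past}\big]\le\tfrac12m!\,\sigma^2\lambda^{m-2}\qquad(m\ge2).$$
Then $\mathbb P(\|\sum_lX_l\|\ge t)\le2\exp(-t^2/(2\sigma^2+2\lambda t))$. In particular, with overwhelming probability,
$$\Big\|\sum_lX_l\Big\|\le\ell(\sigma+\lambda). \tag{5}$$
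The hypothesis holds if $\|X_l\|\le\lambda$ and the conditional second moments sum to at most $\sigma^2$.

We only use levels $j\le C\log N$. The supremum norm of a piecewise polynomial at such a level, on $S$ or $S\times S$, is comparable to its maximum over a fixed set of $N^C$ points. Hence (5) and a union bound give estimates in the supremum norm, simultaneously over polynomially many choices of indices.

## 3. Stochastic gradient processes with first-order balanced learning rate

We first identify the quantities that a clock must keep small. Put $Y_t=V_{\beta(t)}$, $x_t=\xi_t-\theta_*$ and
$$B_t=\int_0^tg(Y_u)\,\mathrm du,\qquad\Gamma_t=\int_0^tA(Y_u)B_u\,\mathrm du.$$

**Lemma 3.** *On $\mathcal F_1$, we have $\|x_t\|\le L/\kappa$ and*
$$\|x_t\|\le e^{-\kappa t}+\|B_t\|+L\int_0^te^{-\kappa(t-u)}\|B_u\|\,\mathrm du. \tag{6}$$
*On $\mathcal F_2$, we also have*
$$\|x_t\|\le\|B_t\|+C\Big(e^{-\kappa t}+\sup_{u\le t}\|\Gamma_u\|+\sup_{u\le t}\|B_u\|^2\Big). \tag{7}$$

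*Proof.* Write $\nabla f(\xi_t,Y_t)=g(Y_t)+\tilde A_tx_t$, where $\tilde A_t$ is an average of Hessians. Then $\frac{\mathrm d}{\mathrm dt}\|x\|\le-\kappa\|x\|+L$, which gives the first claim. The function $z=x+B$ satisfies $\frac{\mathrm d}{\mathrm dt}z=-\tilde Az+\tilde AB$, so Grönwall's inequality gives (6).

On $\mathcal F_2$, the function $w=x+B-\Gamma$ satisfies
$$\tfrac{\mathrm d}{\mathrm dt}w=-A(Y)w-A(Y)\Gamma+\varrho,\qquad\|\varrho\|\le\tfrac L2\|x\|^2.$$
Bound $\|x\|^2$ by (6) and apply Grönwall's inequality again. ∎

### 3.1 Construction of the learning rate

Let $n=\lfloor N/(\ell+1)\rfloor$. We learn on $n$ unit blocks of index time, each preceded by a gap of length $\ell$. Let $O_k$ be the occupation measure of block $k$.

By Assumption 1(i), the blocks can be coupled to independent stationary blocks, with failure probability at most $Cne^{-c\ell}$. All quantities estimated below are bounded by a power of $N$. We may therefore assume that the blocks are independent and stationary.

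Put $D=d-\alpha$ and $T_j=\lceil\ell^6h_j^{-D}\rceil$. Let $J$ be the largest level with $h_J^{-D}\le N$. With $\nu_l=0$ for $l\le0$, define recursively
$$q_k=-\sum_{j=0}^J\frac1{T_j}\sum_{l=k-T_j}^{k-1}\Delta_j\nu_l,\qquad p_k=1+q_k\mathbf 1\big[\|q_k\|_\infty\le\tfrac12\big],\qquad\nu_k=p_k\,(O_k-\pi). \tag{8}$$
On block $k$, the learning rate has density $\eta\,p_k(V_u)$, where $\eta>0$ is a constant. It vanishes in the gaps. This clock is online.

The measure $\nu_k$ is the sampling error of block $k$. Its component at level $j$ is cancelled in equal parts over the next $T_j$ blocks. Since $p_k$ is predictable, the $\nu_k$ are martingale differences.

### 3.2 Cancellation of the sampling error

**Lemma 4.** *With overwhelming probability, $p_k=1+q_k$ for all $k\le n$.*

*Proof.* For $Q\in\mathcal Q_{j-1}$, expand $O(Q)^m$ as an integral over ordered times. The Markov property and Assumption 1(iii) give
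$$\mathbb E_\pi O(Q)^m\le m!\,\pi(Q)(Ch_j^\alpha)^{m-1}.$$
By (3), for $m\ge2$,
$$\mathbb E\big[|\Delta_j\nu_l(x)|^m\mid\text{past}\big]\le m!\,(Ch_j^{-D})^{m-1}.$$
Apply (5) with $\sigma^2=CT_jh_j^{-D}$ and $\lambda=Ch_j^{-D}$. Each level of $q_k$ is then bounded by $C\ell^{-2}$. There are at most $\ell$ levels. ∎

The weights oscillate on fine scales. Multiplying by them could turn a rapidly oscillating test function into a slowly varying one, and so destroy the gain in Assumption 1(ii). The next lemma rules this out in mean square. Here $W_{J+1}$ denotes the space of bounded $\psi$ with $P_J\psi=0$.

**Lemma 5.** *For $j\le J+1$, $\psi\in W_j$ and $k\le n$, we have $\mathbb E\,\nu_k(\psi)^2\le Ch_j^\alpha\|\psi\|_2^2$.*

*Proof.* Let $v_j$ be the supremum of $\mathbb E\,\nu_k(\psi)^2$ over $k\le n$ and $\psi\in W_j$ with $\|\psi\|_2=1$. Jensen's inequality gives $v_j\le9/4$, which settles $j=0$.

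Let $j\ge1$, $\|\psi\|_2=1$ and $\phi=p_k\psi$. Then $\nu_k(\psi)=O_k(\phi-\pi(\phi))$, and
$$\phi-\pi(\phi)=(\phi-E_{j-1}\phi)+\sum_{i=1}^{j-1}(E_i-E_{i-1})\phi.$$
Condition on the past, and apply Assumption 1(ii) and Minkowski's inequality:
$$\big(\mathbb E\,\nu_k(\psi)^2\big)^{1/2}\le Ch_j^{\alpha/2}+C\sum_{i=1}^{j-1}h_i^{\alpha/2}\big(\mathbb E\|E_i\phi\|_2^2\big)^{1/2}.$$

For $Q\in\mathcal Q_i$ with $i<j$, the function $\mathbf 1_Q\psi$ again lies in $W_j$. If $j=J+1$, this gives $\pi(\mathbf 1_Q\phi)=0$, and we are done. If $j\le J$, then (3) and (8) give
$$|\pi(\mathbf 1_Q\phi)|\le\frac1{T_j}\Big|\sum_{l=k-T_j}^{k-1}\nu_l(\mathbf 1_Q\psi)\Big|.$$
By orthogonality of martingale differences, the right-hand side has second moment at most $v_j\|\mathbf 1_Q\psi\|_2^2/T_j$. Dividing by $\pi(Q)$ and summing over $Q$ gives $\mathbb E\|E_i\phi\|_2^2\le Cn_iv_j/T_j$.

Since $h_i^\alpha n_i=h_i^{-D}\le\ell^{-6}T_j$, we obtain
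$$\sqrt{v_j}\le Ch_j^{\alpha/2}+C\ell^{-2}\sqrt{v_j}.$$
The last term can be absorbed into the left-hand side. ∎

**Proposition 6.** *Let $g:S\to\mathbb R^K$ satisfy $\pi(g)=0$ and $\|g\|_{C^s}\le L$. For all $k\le n$,*
$$\Big(\mathbb E\Big\|\sum_{l\le k}O_l(p_lg)\Big\|^2\Big)^{1/2}\lesssim N^{1-\min\{1,r_\alpha\}}.$$

*Proof.* On the event of Lemma 4, $O_l(p_lg)=\nu_l(g)+\pi(q_lg)$. The sum therefore equals
$$\sum_{j\le J}\sum_{l\le k}\Big(1-\frac{k-l}{T_j}\Big)_+\nu_l(\Delta_jg)+\sum_{l\le k}\nu_l(g-P_Jg).$$
Apply Lemma 5 to each coordinate and use (4). The root mean square of this expression is at most
$$C\sum_{j\le J}\sqrt{T_j}\,h_j^{s+\alpha/2}+C\sqrt N\,h_J^{s+\alpha/2}.$$
The claim follows from $s+\alpha/2=D(r_\alpha-1/2)$ and $h_J^{-D}\asymp N$. ∎

*Proof of the upper bound in Theorem 2(a).* Take $\eta=\ell/n$. Each block takes flow time between $\eta/2$ and $3\eta/2$, so $t_N\ge\ell/2$. At the end of block $k$, the function $B$ equals $B(k):=\eta\sum_{l\le k}O_l(p_lg)$. It changes by at most $2L\eta$ within a block. By (6),
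$$\|x_{t_N}\|\le e^{-\kappa\ell/2}+\|B(n)\|+2L\eta\sum_{k\le n}\big(\|B(k)\|+2L\eta\big).$$
Now use Proposition 6 and Minkowski's inequality. ∎

## 4. Stochastic gradient processes with second-order balanced learning rate

To pass $N^{-1}$, we must also control the iterated integral $\Gamma$, which records the order in which the losses are used. We do so by adding small closed loops to the accumulated sampling error. A loop has no net first-order effect, and its mean area can be prescribed.

By Assumption 1(i), the points $V_\ell,V_{2\ell},\dots$ can be coupled to independent samples, at a cost of a factor $\ell$ in $N$. So it suffices to treat independent $y_1,\dots,y_N\sim\pi$. We construct a holding time $\tau_k\ge0$ for each $y_k$.

### 4.1 Construction of the learning rate

In this section, put
$$\eta_k=\frac{\ell^2}Ne^{-\ell k/N},\qquad T_j=4\ell^8n_j,$$
and let $J$ be the largest level with $T_J\le N/\ell$. Note that $\eta_k\asymp\eta_l$ whenever $|k-l|\le2N/\ell$.

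For a sequence $F$, write
$$\dot F(k)=F(k)-F(k-1),\qquad\bar F(k)=\tfrac12\big(F(k)+F(k-1)\big).$$
For a function $F$ on $S$, write $F^j=\Delta_jF$.

**Profiles.** Let $a_j,b_j,c_j:\mathbb Z\to\mathbb R$ vanish outside $[0,T_j]$. On this interval they interpolate linearly the following values at $0,T_j/4,T_j/2,3T_j/4,T_j$:
$$a_j:\big(1,-\tfrac12-\tfrac2{T_j},0,0,0\big),\qquad b_j:(0,1,-1,0,0),\qquad c_j:(0,0,1,-1,0).$$
Each profile $F$ satisfies $|F|\le1$ and $|\dot F(k)|\le C/T_j$ for $k\ge1$. Summing over $\mathbb Z$ gives
$$\sum F=0,\qquad\sum\bar F\dot F=0,\qquad\sum\bar b_j\dot c_j=1=-\sum\bar c_j\dot b_j. \tag{9}$$

**One step.** Each step $l$ creates a *packet* $Z_l$, which is a sequence of functions on $S$ that vanishes before time $l$. Before step $k$, we compute
$$q_k=\frac1{\eta_k}\sum_{l<k}\eta_l\dot Z_l(k),\qquad p_k=1+q_k\mathbf 1\big[\|q_k\|_\infty\le\tfrac12\big].$$
We also compute kernels $R_k^{jj'}\in W_j\otimes W_{j'}$ for $j\le j'\le J$, with $\|R_k^{jj'}\|_\infty\le1$. They are specified below.

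After seeing $y_k$, let $w_k=4/p_k(y_k)$ with probability $p_k(y_k)^2/4$, and let $w_k=0$ otherwise. Set
$$\tau_k=\eta_kw_k,\qquad\nu_k=w_k\delta_{y_k}-p_k\pi.$$
Given $y_k$ and the past, $w_k$ has mean $p_k(y_k)$ and second moment $4$. Write $\mathbb E_k$ for expectation given the first $k-1$ steps. Then $\mathbb E_k\nu_k=0$ and
$$\mathbb E_k[\nu_k(\phi)\nu_k(\psi)]=4\pi(\phi\psi)-\pi(p_k\phi)\,\pi(p_k\psi). \tag{10}$$
The constant second moment of $w_k$ thus makes different levels almost uncorrelated.

Finally, draw fresh independent uniform signs $\epsilon_{k,j,i}$ and put
$$u_{k,j}=\sum_i\epsilon_{k,j,i}\,e_{j,i},\qquad v_{k,j}=\sum_{j'=j}^J\int u_{k,j}(x)R_k^{jj'}(x,\cdot)\,\pi(\mathrm dx),$$
$$Z_k(i)=\sum_{j\le J}\Big[a_j(i-k)\,\Delta_j\nu_k+b_j(i-k)\,u_{k,j}+c_j(i-k)\,v_{k,j}\Big].$$
The first term cancels the sampling error. The other two form the *loop at scale $j$*. Given the past, $\nu_k$ and the loops at different scales are independent and centred.

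**The kernels.** Define
$$G=\sum_l\eta_lZ_l,\qquad G_{<l}=\sum_{l'<l}\eta_{l'}Z_{l'},\qquad I^{jj'}(k)=\sum_{i=1}^k\bar G^j(i)\otimes\dot G^{j'}(i).$$
The entire sequence $G_{<l}$ is known before step $l$, and $I^{jj'}(k)$ is known after step $k$. With $\top$ exchanging the two arguments of a kernel, summation by parts gives
$$I^{jj'}(k)+I^{j'j}(k)^\top=G^j(k)\otimes G^{j'}(k). \tag{11}$$

For a pair $j\le j'$, let
$$M=\ell^4T_j^2n_{j'},\qquad M'=\min\{M,\lfloor N/\ell\rfloor\}.$$
Then $M'\ge T_{j'}$. Divide the steps into epochs $(k_0,k_0+M']$, where $k_0=0,M',2M',\dots$. If $M>N/\ell$, put $R_k^{jj'}=0$. Otherwise, use throughout the epoch the kernel
$$R=-\,\omega\,\frac{I^{jj'}(k_0)}{\sum_{l=k_0+1}^{k_0+M}\eta_l^2},\qquad\omega=\begin{cases}1,&j<j',\\[2pt]1/2,&j=j',\end{cases} \tag{12}$$
replaced by zero if $\|R\|_\infty>1$. This completes the definition of an online clock.

### 4.2 Stability of the weights

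**Lemma 7.** *With overwhelming probability, for all $j\le J$, $l\le N+1$ and $k\le N$,*
$$\|G^j_{<l}(k)\|_\infty\le T_j\eta_k,\qquad\text{and}\qquad\|\dot G^j_{<l}(k)\|_\infty\le C\ell^{-2}\eta_k\quad\text{if }k\ge l. \tag{13}$$
*On this event, $p_k=1+q_k$ and*
$$\dot G(k)=P_J(\tau_k\delta_{y_k})-\eta_k. \tag{14}$$

*Proof.* By (3), (10) and the bound on the kernels,
$$|\Delta_j\nu_l|\le Cn_j,\qquad\mathbb E_l|\Delta_j\nu_l(x)|^2\le Cn_j,\qquad|u_{l,j}|\le C\sqrt{n_j},\qquad|\Delta_jv_{l,i}|\le C\sqrt{n_i}. \tag{15}$$
Moreover, $\Delta_jv_{l,i}=0$ for $i>j$.

For $k\ge l$, it follows that $\dot G^j_{<l}(k)(x)$ is a sum of $j+3\le\ell$ martingale sums, each with a single profile at some scale $i\le j$. Such a sum has at most $T_i$ terms. These have size at most $C\eta_kn_i/T_i$ and conditional variance at most $C\eta_k^2n_i/T_i^2$. By (5), the sum is at most $C\ell^{-3}\eta_k$.

Without the difference operator, the same argument gives $C\ell^{-3}T_i\eta_k$. This proves (13).

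Since $q_k=\dot G_{<k}(k)/\eta_k$, we get $\|q_k\|_\infty\le C/\ell\le1/2$. Finally, $Z_k(k)=P_J\nu_k$. Hence $\dot G(k)=\eta_k(P_J\nu_k+q_k)$, which is (14). ∎

### 4.3 Cancellation of the iterated integrals

**Proposition 8.** *With overwhelming probability, for all $j,j'\le J$ and $k\le N$,*
$$\|I^{jj'}(k)\|_\infty\lesssim N^{-2}\min\big\{(n_jn_{j'})^{3/2},\ N(n_jn_{j'})^{1/2}\big\}. \tag{16}$$

*Proof.* By (13), the right-hand side of (11) is $\lesssim N^{-2}n_jn_{j'}$, so it satisfies the bound in (16). It therefore suffices to treat $j\le j'$.

Fix an epoch that starts at $k_0$ and uses the kernel $R$. Fix a step $k_1\le N$ in this epoch, and put $\eta=\eta_{k_0}$. Let $\hat R=R$ if $j<j'$, and $\hat R=R-R^\top$ if $j=j'$. We claim that, with overwhelming probability,
$$\Big\|I^{jj'}(k_1)-I^{jj'}(k_0)-\hat R\sum_{l=k_0+1}^{k_1}\eta_l^2\Big\|_\infty\le C\ell^{-1}\eta^2\sqrt{MM'}. \tag{17}$$

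Fix $x,x'\in S$. For two sequences of functions, write
$$[F,H]=\sum_{k=k_0+1}^{k_1}\bar F^j(k)(x)\,\dot H^{j'}(k)(x').$$
The increment of $I^{jj'}$ at $(x,x')$ is $[G,G]=\sum_lX_l$, where
$$X_l=\eta_l[G_{<l},Z_l]+\eta_l[Z_l,G_{<l}]+\eta_l^2[Z_l,Z_l].$$
Only the steps $l\in(k_0-T_{j'},k_1]$ contribute, and there are at most $2M'$ of them. Let $\Omega_l$ be the event that (13) holds for this $l$. It is determined before step $l$.

(i) **Fluctuations.** Put
$$U_l^j=|\Delta_j\nu_l|+|u_{l,j}|+\sum_{i\le j}|\Delta_jv_{l,i}|.$$
By (15), we have $U_l^j\le Cn_j$ and $\mathbb E_l(U_l^j)^2\le Cn_j$ pointwise. The sequence $Z_l^j$ is supported in $[l,l+T_j)$. Its supremum and its total variation in time are at most $CU_l^j$. Thus, on $\Omega_l$,
$$|[G_{<l},Z_l]|\le C\eta T_jU_l^{j'}(x'),\qquad|[Z_l,G_{<l}]|\le C\eta T_jU_l^j(x),$$
$$|[Z_l,Z_l]|\le CU_l^j(x)U_l^{j'}(x')\le CT_jU_l^{j'}(x').$$
The martingale differences $\mathbf 1_{\Omega_l}(X_l-\mathbb E_lX_l)$ are therefore bounded by $C\eta^2T_jn_{j'}$. Their conditional variances are at most $C\eta^4T_j^2n_{j'}$. By (5), their sum is at most
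$$C\ell\eta^2T_j\sqrt{n_{j'}M'}=C\ell^{-1}\eta^2\sqrt{MM'}.$$

(ii) **Conditional means.** Since $Z_l$ is conditionally centred, $\mathbb E_lX_l=\eta_l^2\,\mathbb E_l[Z_l,Z_l]$. This vanishes for $l\le k_0-T_j$.

There are at most $2T_j$ steps in $(k_0-T_j,k_0]\cup(k_1-T_j,k_1]$. By the Cauchy–Schwarz inequality, they contribute at most $C\eta^2T_jn_{j'}$ in total. Their terms $\eta_l^2\hat R$ in (17) satisfy the same bound. Both amounts are within the claimed error.

For the remaining steps, $k_0<l\le k_1-T_j$, the bracket is a sum over all of $\mathbb Z$, so (9) applies. By conditional independence, we can treat the parts of the packet separately.

- The sampling error contributes zero if $j=j'$, by (9). If $j<j'$, then (10) and orthogonality give
$$\mathbb E_l[\Delta_j\nu_l(x)\,\Delta_{j'}\nu_l(x')]=-p_l^j(x)\,p_l^{j'}(x').$$
Since $j'\ge1$, this is $O(\ell^{-2})$ on $\Omega_l$. The total contribution is at most $C\ell^{-2}\eta^2M'$.
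- A loop at scale $i>j$ has no component at level $j$.
- A loop at scale $i<j$ has the same profile $c_i$ at levels $j$ and $j'$. It contributes zero by (9).
- The loop at scale $j$ contributes $u_{l,j}(x)\,v_{l,j}^{j'}(x')$, minus the transposed term if $j=j'$. Because $R\in W_j\otimes W_{j'}$, the conditional mean of this contribution is $\hat R(x,x')$.

Together with Lemma 7, this proves (17).

(iii) **Induction over epochs.** Suppose that $M\le N/\ell$. We show that
$$\|I^{jj'}(k_0)\|_\infty\le C\ell^{-1}\eta_{k_0}^2M$$
at the start of every epoch. This holds for $k_0=0$.

If it holds at $k_0$, the kernel (12) has norm at most $C/\ell$ and is not replaced by zero. Over the full epoch, the term $\hat R\sum_l\eta_l^2$ then cancels $I^{jj'}(k_0)$ if $j<j'$. If $j=j'$, it cancels the antisymmetric part. The symmetric part is at most $T_j^2\eta^2\le\ell^{-4}\eta^2M$, by (11) and (13). So (17) gives the bound at the start of the next epoch, with a constant that does not depend on the previous one.

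Applying (17) inside the epochs now gives $\|I^{jj'}(k)\|_\infty\le C\eta_0^2M$ for all $k$.

If $M>N/\ell$, sum (17) over the at most $2\ell$ epochs. This gives $\|I^{jj'}(k)\|_\infty\le C\eta_0^2\sqrt{MN}$.

In both cases,
$$\|I^{jj'}(k)\|_\infty\lesssim N^{-2}\min\{M,\sqrt{MN}\}\lesssim N^{-2}\min\big\{n_j^2n_{j'},\ n_j\sqrt{n_{j'}N}\big\}.$$
Since $n_j\le n_{j'}\le N$, this implies (16). ∎

### 4.4 Convergence to the minimizer

Fix an instance in $\mathcal F_2$. Put $\gamma=s/d\in(0,3/2]$ and $r=r_0=1/2+\gamma$. Let
$$B(k)=\sum_{i\le k}\tau_ig(y_i),\qquad B^\circ(k)=\pi(G(k)g).$$

**Lemma 9.** *With overwhelming probability, for all $k\le N$,*
$$\|B(k)-B^\circ(k)\|\lesssim N^{-r},\qquad\|B^\circ(k)\|\lesssim\eta_kN^{(1/2-\gamma)_+},\qquad\Big\|\sum_{i\le k}\eta_iB^\circ(i)\Big\|\lesssim N^{-r}.$$

*Proof.* We have $\pi(g)=0$, and $p_l$ lies in the range of $P_J$. Hence (14) gives
$$B(k)-B^\circ(k)=\sum_{l\le k}\eta_l\,\nu_l(g-P_Jg).$$
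The first bound follows from (5), since $\|g-P_Jg\|_\infty\lesssim N^{-\gamma}$.

The sequence $B^\circ$ is a linear combination of the martingale differences $\nu_l(\Delta_jg)$, $\pi(u_{l,j}g)$ and $\pi(v_{l,j}g)$. The last two have the form $\pi(u_{l,j}\psi)$, where $\psi$ is, respectively,
$$\Delta_jg\qquad\text{or}\qquad\sum_{j'\ge j}\int R_l^{jj'}(\cdot,x')\,\Delta_{j'}g(x')\,\pi(\mathrm dx').$$
In both cases $\psi$ is predictable, and $\|\psi\|_\infty\le Cn_j^{-\gamma}$ by (4). Thus all three differences have norm at most $Cn_j^{1/2-\gamma}$. By (10) and Bessel's inequality, their conditional second moments are at most $Cn_j^{-2\gamma}$.

At scale $j$, at most $T_j$ steps contribute to $B^\circ(k)$. Hence (5) gives $\|B^\circ(k)\|\lesssim\eta_k\sum_{j\le J}n_j^{1/2-\gamma}$, which is the second bound.

In the third sum, a difference with profile $F$ at scale $j$ has coefficient $\eta_l\sum_{i\le k}\eta_iF(i-l)$. This coefficient is always at most $C\eta_0^2T_j$. For $l\le k-T_j$, it is at most $C\eta_0^2T_j^2\ell/N$, because $\sum F=0$. The squared coefficients therefore sum to $\lesssim N^{-4}n_j^3$. By (5), the third sum is
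$$\lesssim N^{-2}\sum_{j\le J}n_j^{3/2-\gamma}\lesssim N^{-r}.\qquad∎$$

*Proof of the upper bound in Theorem 2(b).* We always have $t_N=\sum_k\tau_k\le8\ell$. By (5), $t_N\ge\ell/4$ with overwhelming probability. Since $\|x_t\|\le L/\kappa$, it suffices to work on the overwhelming events above.

The function $B_t$ interpolates the values $B(k)$ linearly. If $\gamma\le1/2$, the claim follows from Lemma 9 and (6).

Let $\gamma>1/2$. Lemma 9 gives $\sup_t\|B_t\|\lesssim N^{-1}$. It also gives $\|B(N)\|\lesssim N^{-r}$, because $\eta_N$ decays faster than every power of $N$. By (7), it remains to show that $\sup_t\|\Gamma_t\|\lesssim N^{-r}$.

During one holding time, $\Gamma$ changes by $\lesssim N^{-2}$. After step $k$, it equals $\sum_{i\le k}\tau_iA(y_i)\bar B(i)$. Replacing $B$ by $B^\circ$ in this sum costs $\lesssim N^{-r}$. By (14),
$$\tau_iA(y_i)=\eta_i\,\pi(A)+\tau_i(A-P_JA)(y_i)+\pi(\dot G(i)A).$$
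The first term contributes $\lesssim N^{-r}$, by the third bound of Lemma 9 and $\eta_i=e^{-\ell/N}\eta_{i-1}$. The second contributes $\lesssim N^{-\gamma}N^{-1}$. The third contributes
$$\sum_{j,j'\le J}\iint I^{jj'}(k)(x,x')\,\Delta_{j'}A(x')\,\Delta_jg(x)\,\pi(\mathrm dx)\pi(\mathrm dx').$$
For $\gamma\in[1/2,3/2]$, the minimum in (16) is at most the weighted geometric mean $(n_jn_{j'})^\gamma N^{3/2-\gamma}$. By (4), each of the at most $\ell^2$ summands is therefore $\lesssim N^{-2}N^{3/2-\gamma}=N^{-r}$. ∎

## 5. Lower bounds

We first check that a prescribed learning rate cannot beat $N^{-1/2}$ in the examples of Section 2. Start $V$ from $\pi$, and let $\psi$ be a smooth centred eigenfunction of its semigroup, with decay rate $\lambda$. Take $f=\frac12(\theta-\psi(y))^2$ and $\theta_0=1$.

For a deterministic clock, $\xi_{t_N}=e^{-t_N}+\int\psi(V_u)\mu(\mathrm du)$. Here $\mu$ is a deterministic measure on $[0,N]$ of mass $1-e^{-t_N}$. Hence
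$$\mathbb E\,\xi_{t_N}^2=e^{-2t_N}+\|\psi\|_2^2\iint e^{-\lambda|u-v|}\mu(\mathrm du)\mu(\mathrm dv)\ge\frac cN.$$
The last step applies the Cauchy–Schwarz inequality to the masses of the unit intervals.

General clocks face two obstructions, which we treat in turn.

### 5.1 The part of the data space that is never visited

The first obstruction is Bakhvalov's argument, applied to the range of the path. It holds for all algorithms.

**Proposition 10.** *Suppose that the law of the index path does not depend on $f$, and that the path visits at most $n_j/2$ cubes of $\mathcal Q_j$ in expectation by time $N$. Then every randomized estimator based on $(V_u,f(\cdot,V_u))_{u\le N}$ has root mean square error at least $ch_j^{s+d/2}$ on some instance in $\mathcal F_2$.*

*Proof.* Rescale a fixed smooth bump with values in $[0,1]$ to obtain a function $\psi_Q$ supported inside each $Q\in\mathcal Q_j$. For independent uniform signs $\epsilon_Q$, let
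$$\psi=h_j^s\sum_Q\epsilon_Q\psi_Q,\qquad f=\tfrac12(\theta-\psi(y))^2,\qquad\theta_0=0.$$
These instances belong to $\mathcal F_2$, and $\theta_*=\pi(\psi)$.

Given the observations, the signs of the unvisited cubes remain independent and uniform. Each adds at least $ch_j^{2s+2d}$ to the conditional variance of $\theta_*$. The mean square error, averaged over the signs, is therefore at least $ch_j^{2s+2d}\,n_j/2$. ∎

By Assumption 1(iv), the expected number of visited cubes is at most $CNh_j^{-\alpha}$. So the proposition applies with $h_j^{-(d-\alpha)}\asymp N$. This gives $\mathcal E_m(N)\ge cN^{-r_\alpha}$ for $m=1,2$.

### 5.2 Order barriers

The second obstruction is dynamical. Let $y^{(1)}$ be the first coordinate of $y$, and put
$$e_0(y)=(\cos y^{(1)},\sin y^{(1)}),\qquad e=\tfrac12\big(e_0-\pi(e_0)\big),\qquad c_0=\tfrac14\big(1-\|\pi(e_0)\|\big)>0.$$
Then $\pi(e)=0$, $\|e\|\le1$, and
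$$\langle e(y),e_0(y')\rangle\ge c_0\qquad\text{whenever }\|y-y'\|\le c_0. \tag{18}$$

**Theorem 11.** *For $m\in\{1,2\}$ and $n\ge1$, there is an instance in $\mathcal F_m$ with $K=3$ and the following property. Let $Y$ be any measurable path whose time interval splits into $n$ intervals, on each of which $Y$ has diameter at most $c_0$. Then every convex combination of states of the process driven by $Y$ is at distance at least $cn^{-m}$ from $\theta_*$.*

*Proof.* Write $\theta=(x,z)\in\mathbb R^2\times\mathbb R$. Let $\varepsilon=1/n$ if $m=1$, and $\varepsilon=1$ if $m=2$. Define
$$\chi(\theta)=\sqrt{\|\theta\|^2+\varepsilon^2}-\varepsilon,\qquad f(\theta,y)=\tfrac12\|\theta\|^2-\langle e(y),x\rangle-\tfrac16z\chi(\theta),$$
and start from $\theta_0=(0,0,1)$.

The Hessian of $z\chi$ has norm at most $3$, so $\frac12I\preceq\nabla^2f\preceq\frac32I$. For $\varepsilon=1$, the third derivatives are bounded. Moreover, $\theta_*=0$. Thus the instance lies in $\mathcal F_m$. Every trajectory satisfies $\|\xi_t\|\le2$ and has speed at most $4$.

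Since $\partial_z(z\chi)\ge\chi\ge0$, the last coordinate satisfies
$$z_t\ge e^{-t}+\frac16\int_0^te^{-(t-u)}\chi(\xi_u)\,\mathrm du. \tag{19}$$

Put $t_0=c_0/24$ and $\rho=c_0t_0/(8n)$. We claim that $\|\xi\|>\rho$ on at least half of every time window of length $t_0$.

Suppose that $\|\xi\|\le\rho$ at some time in the window. The speed bound then gives $\|\xi\|\le c_0/3$ throughout the window. On each of the $n$ intervals, choose a point $y'$ of the path. Within the window, (18) gives
$$\tfrac{\mathrm d}{\mathrm dt}\langle x,e_0(y')\rangle\ge c_0-\tfrac32\|\xi\|\ge c_0/2.$$
Each interval therefore contributes at most $4\rho/c_0$ to the time spent in $\{\|\xi\|\le\rho\}$. The total is at most $t_0/2$, which proves the claim.

For $t\ge t_0$, (19) now gives $z_t\ge c(\sqrt{\rho^2+\varepsilon^2}-\varepsilon)\ge cn^{-m}$. For $t<t_0$, it gives $z_t\ge e^{-t_0}$. These bounds pass to convex combinations. ∎

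By Assumption 1(iv) and Markov's inequality, with probability at least $1/2$ the index path on $[0,N]$ splits into $CN$ such intervals. A monotone time change preserves this property. Hence $\mathcal E_m(N)\ge cN^{-m}$, and parts (a) and (b) of Theorem 2 are proved.

Theorem 11 is deterministic, and the path may depend on $f$. It covers every sequence of $N$ data points and every curve of length $O(N)$. In particular, the exponent $2$ approached by Lauand and Meyn (2022) cannot be improved in general by other Lipschitz signals, non-negative gains, or non-negative averaging weights.

## 6. From continuous dynamics to discrete methods

The first-order rate survives the forward Euler discretization. The second-order rate requires a better integrator.

### 6.1 Stochastic gradient descent

For independent samples, use (8) with $n=N$, $O_k=\delta_{y_k}$ and $\alpha=0$. Take the step sizes $\tau_k=\ell\,p_k(y_k)/N$, and let $B(k)=\sum_{i\le k}\tau_ig(y_i)$. The sequence $z_k=\theta_k-\theta_*+B(k)$ satisfies
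$$z_k=(I-\tau_k\tilde A_k)z_{k-1}+\tau_k\tilde A_kB(k-1),\qquad\kappa I\preceq\tilde A_k\preceq LI.$$
It follows that
$$\|\theta_N-\theta_*\|\le e^{-\kappa\ell/2}+\|B(N)\|+\frac{2L\ell}N\sum_{k<N}\|B(k)\|.$$
Proposition 6 gives the upper bound in Theorem 2(c). The lower bound follows from Proposition 10 and the next result.

**Proposition 12.** *There is an instance in $\mathcal F_2$, quadratic in $\theta$, for which (2) satisfies $\|\theta_N-\theta_*\|\ge c/N$ for all $y_1,\dots,y_N\in S$ and all $\tau_1,\dots,\tau_N\in[0,1/7]$.*

*Proof.* With $\theta=(x,z)$ and $e$ as in Section 5.2, take $\theta_0=(1,0,0)$ and
$$f=\tfrac12\|x\|^2+\tfrac32z^2-\big(1+\tfrac z2\big)\langle e(y),x\rangle,\qquad\Psi(\theta)=\|x\|^2-4z-z^2.$$
The Hessian of $f$ has spectrum in $[1/2,7/2]$, and $\theta_*=0$. Expanding $\Psi$ gives
$$\Psi(\theta-\tau\nabla f)=(1-3\tau)\Psi(\theta)+\tau\big(\|x\|^2+3z^2\big)+\tau^2\big(\|\nabla_xf\|^2-(\partial_zf)^2\big).$$
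Since $c_0\le\|e\|\le1$, the last bracket is at least $\frac12c_0^2-\frac52\|x\|^2-\frac{37}2z^2$. For $\tau_k\le1/7$, we conclude that
$$\Psi(\theta_k)\ge(1-3\tau_k)\Psi(\theta_{k-1})+\tfrac12c_0^2\tau_k^2.$$

Let $\Pi_k=\prod_{l=k+1}^N(1-3\tau_l)\in[0,1]$. Telescoping gives $\sum_k3\tau_k\Pi_k=1-\Pi_0$. By the Cauchy–Schwarz inequality,
$$\Psi(\theta_N)\ge\Pi_0+\frac{c_0^2}2\sum_k(\tau_k\Pi_k)^2\ge\Pi_0+\frac{c_0^2(1-\Pi_0)^2}{18N}\ge\frac cN.$$
The claim follows from $\Psi(\theta)\le\|\theta\|^2+4\|\theta\|$. ∎

### 6.2 The midpoint rule

Use the holding times of Section 4 in the update
$$\theta_k=\theta_{k-1}-\tau_k\nabla f\big(\theta_{k-1}-\tfrac{\tau_k}2\nabla f(\theta_{k-1},y_k),\,y_k\big).$$
On $\mathcal F_2$, its local error is at most $C\tau_k^3$ on bounded sets. The exact flows are non-expansive, and the exact trajectory is bounded. By induction, the global error is at most $C\sum_k\tau_k^3\lesssim N^{-2}$.

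Two gradient evaluations per sample therefore attain the exponent $\min\{2,1/2+s/d\}$.

## 7. Applications

### 7.1 Polynomial regression with functional data

The regression problem of Jin et al. (2021) has a strongly convex quadratic loss that is smooth in a one-dimensional data variable. After rescaling, it belongs to $\mathcal F_2$ with $s\ge3d/2$. Theorem 2(b) gives an error $\lesssim N^{-2}$ for both index processes used there, the pure jump process and reflected Brownian motion.

### 7.2 Non-convex losses

Proposition 6 does not use convexity. It also yields a rate for stationary points, for which we do not claim optimality.

**Corollary 13.** *Let Assumption 1(i)–(iii) hold. Suppose that $\nabla f(\cdot,y)$ is $L$-Lipschitz, that $\Phi(\theta_0)-\inf\Phi\le L$, and that $\|\nabla f(\theta,\cdot)-\nabla\Phi(\theta)\|_{C^s}\le L$ for all $\theta$. Put $\rho=\min\{1,r_\alpha\}$. An online clock yields a random state $\vartheta$ with $\mathbb E\|\nabla\Phi(\vartheta)\|^2\le\varepsilon^2$ after index time $\varepsilon^{-2-1/\rho}$, up to logarithms.*

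*Proof.* Restart the clock of Section 3 on $M$ consecutive windows of index length $N$, with $\eta=1/(8Ln)$. The flow time $t$ of a window satisfies $1/16\le Lt\le3/16$.

Condition on the past at the start of a window. Let $\vartheta$ be the current state and $v=\nabla\Phi(\vartheta)$. Define $B$ with $g=\nabla f(\vartheta,\cdot)-v$. The function $\zeta_u=\xi_u-\vartheta+uv$ satisfies
$$\|\zeta_u\|\le\|B_u\|+\tfrac L2u^2\|v\|+L\int_0^u\|\zeta_{u'}\|\,\mathrm du'.$$
Grönwall's inequality gives $\|\zeta_t\|\le b+t\|v\|/8$, where $b=\|B_t\|+2L\int_0^t\|B_u\|\,\mathrm du$. Hence
$$\Phi(\xi_t)-\Phi(\vartheta)\le-t\|v\|^2+\|v\|\|\zeta_t\|+Lt^2\|v\|^2+L\|\zeta_t\|^2\le-\tfrac t2\|v\|^2+Cb^2.$$

Proposition 6 gives $\mathbb E\,b^2\lesssim N^{-2\rho}$. Sum over the windows, and let $\vartheta$ be the starting state of a uniformly chosen window. Then
$$\mathbb E\|\nabla\Phi(\vartheta)\|^2\lesssim M^{-1}+N^{-2\rho}.$$
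Choose $M$ and $N$ of order $\varepsilon^{-2}$ and $\varepsilon^{-1/\rho}$, up to logarithms. ∎

Suppose that the data follow a reflected Brownian motion on a square, as in the physics-informed experiment of Jin et al. (2021). For losses satisfying these hypotheses, the corollary gives $\varepsilon^{-3}$ for every $s>0$. The standard guarantee for SGD is $\varepsilon^{-4}$ (Ghadimi and Lan, 2013).

## 8. Conclusions and outlook

The accuracy of a stochastic gradient process is limited by the part of the data space that its index path misses, and by the motion of the process while it follows a single loss. These obstructions give the exponents $r_\alpha$ and $m$. In the sharp cases of Theorem 2, a learning rate that sees only data locations attains the smaller of the two.

One case remains open. For Lipschitz Hessians and $\alpha>0$, our bounds match when $r_\alpha\le1$ or $s\ge3d/2$, but not in between. We expect the exponent $\min\{2,r_\alpha\}$ there.

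Our clocks also use knowledge of $\pi$ and of the horizon. Computing them requires no loss evaluations and is independent of $K$, but we have optimized neither this cost nor the logarithmic factors. It would be useful to find cheaper versions, and to treat measures that are known only up to normalization.
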